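# Scheduling messages to remove the calibration threshold of belief propagation on phylogenetic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When it converges, loopy belief propagation can fit Gaussian trait models on a phylogenetic network with clusters much smaller than the size $k^*$ needed for exact inference. Simulations by Teo and Ané suggest a calibration threshold: a cluster size below which convergence is impossible. We ask whether this threshold belongs to the network or to the message schedule. For Brownian motion on any bicombining network, we construct a cluster graph with clusters of size at most 3 and a periodic schedule under which ordinary, undamped belief updates converge, for all data and all model parameters. Conversely, we construct networks with arbitrarily large $k^*$ on which, for any fixed bound on schedule length, suitable edge lengths make every cluster graph with clusters smaller than $k^*$ unstable. On a single network, the schedule can therefore move the threshold from $k^*$ to 3.

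**Index terms.** linear Gaussian, admixture graph, belief propagation, cluster graph, message schedule, asynchronous iteration

## I. Motivation

Loopy belief propagation (LBP) replaces the log-likelihood of a trait model by the factored energy of a cluster graph [1], [2]. Teo and Ané [1, Thm. 1] proved that, under homogeneous Brownian motion, the two differ by a constant whenever the cluster graph can be calibrated. Calibration is thus the only theoretical obstacle to maximum likelihood estimation with small clusters. On their most complex network, where exact inference used clusters of size 54, they observed calibration for maximum cluster size $k\ge10$ and divergence for $k<10$. They suggested that this might be the size needed for calibration to be possible.

Their experiment used one family of cluster graphs and one rule for scheduling messages. We ask what is left of the threshold when both may be chosen freely. *Can a network force LBP to use large clusters?* We show that it cannot (Theorem 1), unless the length of the schedule is bounded in advance. In that case it can force clusters as large as those of a clique tree (Theorem 2).

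The convergence guarantees that we know of for Gaussian LBP either restrict the problem or change the algorithm. Those of the first kind assume diagonal dominance [3], walk-summability [4], or a single loop [5]. Those of the second kind use diagonal loading with an outer loop [6], or reweighted messages [7]. Damping is not always enough: Watanabe [8, Sec. 8.7] gives a Gaussian model whose precisions converge but whose means are unstable for every damping factor. Theorem 1 places no limit on the strength of the interactions or the number of loops, and leaves the belief update unchanged.

Schedules have been designed to improve convergence in practice [9], [10]. For a linear iteration $z\leftarrow Tz$, Chazan and Miranker [11] showed that *every* asynchronous schedule converges exactly when $\rho(|T|)<1$, where $\rho$ is the spectral radius and $|T|$ is the entrywise absolute value. Examples in which desynchronization stabilizes an iteration are also known [12]. Our main tool, Proposition 6, is a general condition for *some* schedule to converge, however large $\rho(T)$ is.

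## II. Background

### A. Gaussian trait models

A rooted phylogenetic network $N$ is a directed acyclic graph with one root and with data at its leaves. It is *bicombining* if each node has at most two parents. The root state $\mu$ is a fixed parameter. We call the nodes other than the root and leaves *latent*.

A *univariate linear Gaussian model* gives each non-root node $v$ a factor, the density of

$$X_v\mid X_{\mathrm{pa}(v)}\sim\mathcal N\Big(\sum_{u\in\mathrm{pa}(v)}q_{vu}X_u+\omega_v,\;V_v\Big).$$

We assume throughout that $q_{vu}\ne0$ and $V_v>0$.

Under *Brownian motion* (BM) with weighted averaging at hybrids, the $q_{vu}$ are the inheritance weights and $\omega_v=0$. The variance is $V_v=\sum_e\gamma(e)^2\ell(e)$, summed over the parent edges of $v$, with inheritance weights $\gamma(e)$ and lengths $\ell(e)$. For a $p$-dimensional trait, $V_v$ is replaced by $V_v\Sigma$ with $\Sigma$ positive-definite. The condition $V_v>0$ is the edge length assumption of [1, Thm. 1].

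### B. Belief propagation on cluster graphs

**Definition 1 (Cluster graph).** A cluster graph $\mathcal U$ is a finite graph whose vertices carry nonempty sets $\mathcal C_i$ of latent nodes, and whose edges carry nonempty *sepsets* $\mathcal S_{ij}\subseteq\mathcal C_i\cap\mathcal C_j$. Each factor with a latent node is assigned to a cluster containing all its latent nodes. The clusters and edges containing any given node must form a tree. Different vertices may carry the same set.

Let $k=\max_i|\mathcal C_i|$, and let $k^*$ be the least $k$ among acyclic cluster graphs (clique trees). Then $k^*-1$ is the treewidth of the *moral graph*, which joins latent nodes that share a factor. Counting the root and leaves in cluster sizes would not affect Theorem 1, and would change $k^*$ by at most one for the networks of Theorem 2.

Let $\psi_i$ be the product of the factors assigned to cluster $i$. Each directed edge stores a message $m_{i\to j}$. The cluster beliefs are $\beta_i=\psi_i\prod_l m_{l\to i}$ and the edge beliefs are $m_{i\to j}m_{j\to i}$. In these terms, the belief update of [1, Alg. 1] is

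$$m_{i\to j}\leftarrow\int\psi_i\prod_{l\ne j}m_{l\to i}\;d(\mathcal C_i\setminus\mathcal S_{ij}).\tag{1}$$

Messages are proportional to $\exp(-x^\top Mx/2+h^\top x)$, with *precision* $M$ and *potential* $h$. Starting from positive-definite message precisions regularizes the beliefs without changing the density that they represent. At a fixed point of all updates, the beliefs are calibrated.

### C. Stable calibration

A *sound schedule* is a finite sequence of updates that uses every edge in both directions. LBP repeats this sequence, and each pass is an *iteration*. Precisions evolve independently of potentials. With the precisions at a fixed point, an iteration acts on the potentials by an affine map, whose linear part we denote by $G$.

**Definition 2 (Calibration threshold).** A *stable calibration* is a fixed point with positive-semidefinite message precisions, positive-definite belief precisions, and $\rho(G)<1$. The *calibration threshold* $\kappa_s(N)$ is the least $k$ for which some cluster graph has a stable calibration under some sound schedule of at most $s$ updates.

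If $\rho(G)>1$, there are arbitrarily small perturbations of the potentials that grow exponentially. The beliefs then diverge too, since the potentials can be recovered linearly from the beliefs by working inward from the leaves of each node's tree.

A clique tree shows that $\kappa_s(N)\le k^*$ once $s$ is at least twice the number of latent nodes.

## III. Methods

### A. Relay clusters

The *Bethe cluster graph* has one cluster for each factor with a latent node, and one cluster $\{v\}$ for each latent node $v$. The cluster $\{v\}$ is joined to the factors that involve $v$. On a bicombining network, $k\le3$.

We *subdivide* an edge with sepset $\{v\}$ by inserting clusters $\{v\}$ that hold no factor. These *relays* preserve Definition 1 and the value of $k$. By (1), a relay copies the message it receives from one neighbor to the other. A path of relays can therefore delay messages, but cannot reorder or combine them.

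### B. A family of admixture networks

Take a grid with $w\ge2$ rows and $m\ge2$ columns. For each site $v$, list its neighbors $u_1,\dots,u_d$, with vertical neighbors first, then the left neighbor, then the right one. The network $N_{w,m}(\gamma,\ell)$ has the following nodes at $v$:

1. A *founder* $a_v$, joined to the root by an edge of length $\ell$.
2. Hybrids $b_{v,2},\dots,b_{v,d}$. The parents of $b_{v,j}$ are $b_{v,j-1}$ and $a_{u_j}$, each with weight $1/2$, where $b_{v,1}$ stands for $a_{u_1}$.
3. A leaf with parents $a_v$ and $b_{v,d}$, with weights $\gamma$ and $1-\gamma$.

All edges that do not leave the root have length 1. Each sampled population is thus a mixture of its local founder and the neighboring founders, after a period of isolation of length $\ell$.

## IV. Results

### A. Schedules of unrestricted length

**Theorem 1.** *Consider $p$-dimensional BM, or a univariate linear Gaussian model, on a bicombining network. There is a subdivision of the Bethe cluster graph, with $k\le3$, and a sound schedule with the following property. From any initial messages with positive-definite precisions, every update is finite and LBP converges to a stable calibration.*

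*The subdivision and schedule depend only on the numbers $q_{vu}$ and $V_v$. In particular, they do not depend on the data, the initial messages, $\mu$, or $\Sigma$.*

*Proof.* See Appendices A and B. ∎

By [1, Thm. 1], maximizing the resulting factored energy under BM is equivalent to maximizing the likelihood in $\mu$ and $\Sigma$.

The proof treats the error in a message as a sum over walks in the cluster graph. When the sum diverges, its individual terms still tend to zero, and we show that they take both signs. Relays give just enough control over the order of summation to make the terms cancel, for all initial errors at once.

### B. Schedules of bounded length

**Theorem 2.** *For every $w\ge2$ there are $m$ and $\gamma\in(0,1/2)$ such that $N_\ell=N_{w,m}(\gamma,\ell)$ has $k^*>w$ and the following property under univariate BM. For every $s$ there is $\ell_0$ such that, if $\ell\ge\ell_0$, no cluster graph with $k<k^*$ has a stable calibration under any sound schedule of at most $s$ updates.*

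*More precisely, at any fixed point with positive-semidefinite message precisions, $G$ has an eigenvalue with real part greater than 1.*

*Proof.* See Appendix C. ∎

The last statement also rules out damping the iteration, which replaces $G$ by $(1-\alpha)I+\alpha G$ with $0<\alpha\le1$.

These networks have factors with three latent nodes, so $k\ge3$. Together, the theorems give

$$\lim_{\ell\to\infty}\lim_{s\to\infty}\kappa_s(N_\ell)=3,\qquad\lim_{s\to\infty}\lim_{\ell\to\infty}\kappa_s(N_\ell)=k^*.$$

## V. Discussion

### A. Interpreting the threshold

By Theorem 1, the transition seen in [1] reflects the cluster graphs and schedules used there. The same network can be calibrated with $k=3$.

By Theorem 2, no rule that chooses the cluster graph and schedule from the topology alone can guarantee stable calibration below $k^*$. Such a rule fixes $s$ before seeing the edge lengths, so it can fail even at $k=k^*-1$. This applies to join-graph structuring with the spanning trees schedule of [1]. Theorem 2 concerns stability, and does not exclude convergence from specially chosen initial messages.

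### B. Scope and cost

The proof of Theorem 1 uses only that variances are positive, coefficients are nonzero, and each latent variable has a child. It therefore extends to nondegenerate multivariate linear Gaussian models with missing data, if single coordinates are allowed as sepsets. One splits each factor into scalar conditional densities, omits zero coefficients, and drops latent coordinates with no observed descendant. Clusters then have at most $3p$ coordinates.

Theorem 1 is an existence result. The schedules and relay paths that we construct can be extremely long, and they rely on cancellation between large intermediate values. We do not propose them as a practical method. Theorem 2 shows that their length cannot be bounded in terms of the topology.

### C. Future work

1. Can the Bethe cluster graph always be calibrated without relays?
2. How quickly must the shortest convergent schedule on $N_\ell$ grow with $\ell$ when $k<k^*$?
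3. Does Theorem 1 hold for subdivisions of every cluster graph? Our proof uses the intermediate value theorem, and so needs scalar sepsets.

## Appendix A. Messages on a subdivided Bethe graph

The model is univariate until the last paragraph of Appendix B.

### 1. Precisions

The first lemma adapts the monotonicity argument of Du et al. [5] to conditional densities.

**Lemma 1.** *On any subdivided Bethe graph, the precision updates have a positive fixed point $M^*$. Positive initial precisions stay positive and finite, and converge to $M^*$ under any sound schedule.*

*Proof.* Write a factor as $\exp\{-(\sum_uc_ux_u-y)^2/(2V)\}$, where the sum is over its latent nodes and $c_u\ne0$. If it receives precision $M_u$ about each $u$, it sends toward $v$ the precision

$$\frac{c_v^2}{V+\sum_{u\ne v}c_u^2/M_u}.\tag{2}$$

Every other cluster sends the sum of its other incoming precisions. This sum is nonempty because each latent node has a child. All these maps are nondecreasing and preserve positivity, and (2) is bounded.

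Modify the equations so that $\{v\}$ sends to its children's factors only what it receives from its own factor. The modified equations have a positive solution: compute the parent-to-child messages in topological order, then the child-to-parent messages in reverse order. The true updates do not decrease this solution. Iterating them gives a bounded nondecreasing sequence, whose limit is a fixed point $M^*$.

Suppose that $\alpha^{-1}M^*\le M\le\alpha M^*$ with $\alpha>1$. Every update preserves these bounds. Since $V>0$, the outputs of (2) satisfy them with $\alpha$ replaced by some $g(\alpha)<\alpha$, where $g$ is continuous. After a bounded number of iterations, every precision is a sum of such outputs. Repeating the argument sends $\alpha$ to 1. ∎

Inserting further relays only copies the entries of $M^*$.

### 2. Potentials

Fix the precisions at $M^*$. Let $A_i\succeq0$ be the precision of $\psi_i$, let $K_i\succ0$ be that of $\beta_i$, and set $K_{ij}=M^*_{i\to j}+M^*_{j\to i}$. Under $\beta_i$, the variable in $\mathcal S_{ij}$ has variance $1/K_{ij}$.

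A perturbation $h$ of the potentials changes the mean of $\beta_i$ by $x_i=K_i^{-1}\sum_lh_{l\to i}$, with each term placed in the coordinate of its sepset. Update (1) acts on perturbations by

$$h_{i\to j}\leftarrow K_{ij}\,x_i(\mathcal S_{ij})-h_{j\to i}.\tag{3}$$

In the coordinates $z_{i\to j}=h_{i\to j}/\sqrt{K_{ij}}$, this reads $z_e\leftarrow(Tz)_e$. For $e=(i\to j)$ and $f=(l\to i)$ with $l\ne j$, the entry $T_{ef}$ is the correlation of the two sepset variables under $\beta_i$. All other entries are zero. This form of the update is standard; see [13].

The correlation is 1 at a node cluster or relay. At a factor cluster, $K_i$ is a positive diagonal matrix plus $cc^\top/V$. By the Sherman–Morrison formula, the correlations there are nonzero. They have modulus less than 1 because $K_i\succ0$.

**Lemma 2.** *$T$ has no real eigenvalue $\lambda$ with $|\lambda|\ge1$.*

*Proof.* Let $h$ be a real eigenvector in the coordinates of (3). On an edge $\{i,j\}$, write $a=h_{j\to i}$ and $b=h_{i\to j}$. Then

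$$x_i(\mathcal S_{ij})=\frac{a+\lambda b}{K_{ij}},\qquad x_j(\mathcal S_{ij})=\frac{b+\lambda a}{K_{ij}}.\tag{4}$$

The definition of $x_i$ gives

$$x_i^\top A_ix_i=\sum_j\big[h_{j\to i}\,x_i(\mathcal S_{ij})-M^*_{j\to i}\,x_i(\mathcal S_{ij})^2\big].$$

Summing over $i$ and substituting (4), the terms in $ab$ cancel, leaving

$$\sum_ix_i^\top A_ix_i=(1-\lambda^2)\sum_{\{i,j\}}\frac{M^*_{i\to j}a^2+M^*_{j\to i}b^2}{K_{ij}^2}.$$

The left side is nonnegative, so $|\lambda|>1$ forces $h=0$.

If $\lambda=\pm1$, then $A_ix_i=0$ for all $i$. By (4), the values of a node in different clusters agree up to sign. If these values vanish for the latent parents of $v$, then the factor of $v$ makes them vanish for $v$. Hence all $x_i=0$, and $a=-\lambda b$ on every edge.

A factor cluster has one edge per variable, so all its incoming potentials vanish. At a relay, the two incoming potentials sum to zero. Following each relay path from its factor gives $h=0$. ∎

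In particular, $I-T$ is invertible, so the potentials have a unique fixed point. From now on, $z$ is the error from that point.

### 3. Signs of walks

We treat each connected component of the cluster graph separately. Its *core* is what remains after repeatedly deleting vertices of degree at most one. The deleted edges contribute only nilpotent diagonal blocks to a block triangular form of $T$. We now restrict $T$ to the $D$ directed edges of the core, and Lemma 2 still holds.

A *walk* of length $n$ from $f_0$ to $f_n$ is a sequence $\pi=(f_0,\dots,f_n)$ whose weight $\operatorname{wt}(\pi)=\prod_jT_{f_jf_{j-1}}$ is nonzero.

**Lemma 3.** *If the core is nonempty, it has a subdivision for which either $\rho(T)<1$ or all of the following hold:*

*(a) $I-T$ is invertible.*

*(b) The largest modulus $\epsilon_n$ of the weight of a walk of length $n$ tends to zero.*

*(c) For some $L$, every ordered pair of indices is joined by walks of length $L$ of both signs.*

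*Proof.* Lemma 2 gives (a). Walks cross factor clusters at bounded intervals, which gives (b). If the core is a cycle, (b) implies $\rho(T)<1$.

Otherwise $|T|$ is irreducible, because the non-backtracking matrix of a connected graph with minimum degree at least two is irreducible unless the graph is a cycle [14]. Choose two distinct cycles. Each has an edge outside the other, so we can subdivide to make their lengths coprime. Then $|T|$ is primitive.

If two walks have the same endpoints and length but opposite signs, primitivity lets us extend them at both ends to obtain (c).

Suppose there is no such pair. For large $n$, every index lies on a closed walk of length $n$, and traversing it twice gives a positive weight. All closed walks of length $2n$ are therefore positive, so $\operatorname{tr}T^{2n}=\operatorname{tr}|T|^{2n}$ for all large $n$. Thus $T^2$ and $|T|^2$ have the same nonzero eigenvalues, and one of $\pm\rho(|T|)$ is an eigenvalue of $T$. Lemma 2 gives $\rho(T)\le\rho(|T|)<1$. ∎

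## Appendix B. Constructing the schedule

We use the maximum norm and its induced matrix norm. The unit vector at index $f$ is $\mathbf 1_f$.

### 1. Relay paths as queues

A *stream* is a bounded function $Z:[0,1]\to\mathbb R^D$. Its coordinate $Z_f$ represents successive versions of message $f$. A *retiming* replaces each $Z_f$ by $Z_f\circ\tau_f$, where $\tau_f:[0,1]\to[0,1]$ is any nondecreasing map.

A *program* is a finite sequence of retimings and multiplications by $T$. Its *depth* is the number of multiplications. A program of depth $n$ is linear, has norm at most $\|T\|^n$ on bounded streams, and sends a constant stream $z$ to $T^nz$.

Programs of equal depth can be rescaled and run side by side on disjoint closed subintervals, with the identity retiming elsewhere. The intervals may be adjacent if all the retimings fix their endpoints.

Given $t_1,\dots,t_D\in(0,1)$, associate with $z\in\mathbb R^D$ the stream

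$$Z_f(t)=\begin{cases}z_f,&t\le t_f,\\(Tz)_f,&t>t_f.\end{cases}\tag{5}$$

Applying a program of positive depth and evaluating at $t=1$ defines a linear map of $z$. We call such a map *realizable*. For example, $T$ is realizable.

**Lemma 4.** *Let $R$ be realizable. After enough relays are inserted in each core edge, some sound schedule on the core acts by $R$ on the errors at the receiving ends of the relay paths. It reads no other message on these paths before overwriting it.*

*Proof.* In each direction, the messages along a relay path form a row of cells. The sender writes the first cell, the receiver reads the last, and a relay update copies one cell to the next. The two directions do not interact.

The row can serve as a first-in, first-out queue. To append a version, write it in the first cell and copy it forward until it sits just behind the waiting versions. To advance the queue, shift the waiting versions forward by one cell.

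Initially each receiver sees $z_f$. Append $(Tz)_f$ to every queue, so that the queues hold (5). A retiming selects versions in nondecreasing order, and requires no update by itself.

For a multiplication, let $t$ increase through the finitely many intervals on which the selected versions are constant. On each interval, advance every queue to its selected version, then compute and append every outgoing message. The new versions line up in order behind the old ones, ready for the next multiplication.

In the last multiplication, append only the version needed for the output, and finally advance each queue to it. Finitely many versions are used, so finite relay paths suffice. Every cell is written at least once, and the sequence of updates does not depend on $z$. ∎

### 2. Oscillating and stretching a segment

Assume (a)–(c) of Lemma 3. Given an ordering of the indices, split $[0,1]$ into $D$ equal intervals. For the $j$th index $f$, let $\tau_f$ rise linearly from 0 to 1 on the $j$th interval and be constant on either side. We call this retiming, followed by multiplication by $T$, an *ordered step*.

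**Lemma 5.** *There are constants $\eta>0$ and $\delta_J>0$, for $J\ge1$, such that for every $x\in\mathbb R^D$ a program of depth $L$ can turn the stream $tx$ into either of the following:*

*(i) the stream $t(1+\eta)T^Lx$;*

*(ii) a stream in which a chosen coordinate takes any $J$ prescribed values of modulus at most $\delta_J\|x\|$, at any $J$ prescribed distinct times.*

*Proof.* By scaling, assume that $\|x\|=|x_g|=1$ for some index $g$.

*Isolating one walk.* Given a walk $\pi=(f_0,\dots,f_L)$, apply $L$ ordered steps to $tx$, putting $f_{j-1}$ first in step $j$. The result is continuous and runs from $0$ to $T^Lx$. In step $j$, at time $D^{-j}$, coordinate $f_{j-1}$ is read at time $D^{-(j-1)}$ and every other coordinate is read at time 0. By induction, coordinate $f_L$ of the result equals $\operatorname{wt}(\pi)x_{f_0}$ at time $D^{-L}$.

*Oscillating.* For each index $e$, choose two walks of length $L$ from $g$ to $e$, with $\operatorname{wt}(\pi)x_g$ first positive and then negative. Repeat this list $J$ times to obtain $\pi_1,\dots,\pi_{2DJ}$. Let $c_0$ be the smallest modulus of the weight of a walk of length $L$. Split $[0,1]$ into consecutive intervals whose positive lengths $d_j$ satisfy

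$$\|T^L\|\,(d_1+\dots+d_{j-1})\le c_0d_j/2.$$

Isolate $\pi_j$ on interval $j$. At some time in this interval, the coordinate $e$ at which $\pi_j$ ends equals

$$(d_1+\dots+d_{j-1})(T^Lx)_e+d_j\operatorname{wt}(\pi_j)x_g.$$

This has the sign of its second term, and modulus at least $\delta_J:=c_0\min_jd_j/2$. We obtain a continuous stream $Y$ from $0$ to $T^Lx$, each coordinate of which crosses $[-\delta_J,\delta_J]$ during $J$ successive time intervals. The intermediate value theorem and a retiming give (ii).

*Stretching.* Take $J=1$ and replace every retiming $\tau$ used to produce $Y$ by $t\mapsto1-\tau(1-t)$. The new program sends $(1-t)x$ to $Y(1-t)$, so it sends $tx$ to $T^Lx-Y(1-t)$.

This stream is continuous and starts at zero. Its coordinate $e$ reaches both $(T^Lx)_e+\delta_1$ and $(T^Lx)_e-\delta_1$. With $\eta=\delta_1/(1+\|T^L\|)$, it therefore takes the value $t(1+\eta)(T^Lx)_e$ for every $t\in[0,1]$. The first time at which it does so is nondecreasing in $t$. Retiming by these times gives (i). ∎

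### 3. Cancelling all errors at once

**Proposition 6.** *If a real matrix $T$ satisfies (a)–(c), then there are realizable maps of arbitrarily small norm.*

*Proof.* Choose disjoint closed intervals $I_1,\dots,I_D\subset(0,1)$ of positive length, and let $t_f$ be the midpoint of $I_f$. The vectors $z^f=(T-I)^{-1}\mathbf 1_f$ form a basis, so it suffices to find one program whose output is small on each of them.

For $z^f$, the stream (5) equals $z^f$ up to time $t_f$ and $z^f+\mathbf 1_f$ afterward. It is constant on every $I_g$ with $g\ne f$. Steps 1–3 below run side by side on the intervals. The choices made within $I_f$ thus affect only the stream of $z^f$, and can be tailored to it. Within $I_f$, we write $t$ for the time rescaled to $[0,1]$.

*Step 1: make the jumps small.* Apply $n$ ordered steps. On $I_f$, the stream is $T^nz^f$ plus a step function running from $0$ to $T^n\mathbf 1_f$. In an ordered step, different input coordinates jump at different interior times. Hence every jump in a coordinate of the result is the weight of one walk of length $n$, and has modulus at most $\epsilon_n$.

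Retime each coordinate $e$ to the first piece on which the step function reaches or passes $t(T^n\mathbf 1_f)_e$. The stream on $I_f$ is now within $\epsilon_n$ of

$$T^nz^f+t\,T^n\mathbf 1_f.$$

We design the rest of the program for this exact segment, and bound the resulting error at the end.

*Step 2: stretch.* Apply Lemma 5(i) $r$ times, and put $y^f=T^{n+rL}\mathbf 1_f$. On $I_f$, the stream becomes

$$(T-I)^{-1}y^f+t(1+\eta)^ry^f.$$

On each other interval it equals $(T-I)^{-1}y^f$ or $(T-I)^{-1}y^f+y^f$.

*Step 3: create free values.* Apply Lemma 5(ii) to coordinate $f$ on $I_f$, with $J=D^{L+1}$. The constant terms above are multiplied by $T^L$. We call the result the *background*. Its norm is at most $C\|y^f\|$, where $C$ depends only on $T$. At $J$ times in $I_f$, we may prescribe the deviation of coordinate $f$ from the background, up to modulus

$$\delta_J(1+\eta)^r\|y^f\|.\tag{6}$$

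The times and deviations are specified next.

*Step 4: collect.* Let $\sigma_g$ be the increasing affine map from $[0,1]$ onto $I_g$. Retime each coordinate $g$ by $\sigma_g$ and multiply by $T$, doing so $L$ times. Then read coordinate $e$ at time $t_e$. If $Z$ is the stream after Step 3, output $e$ is

$$\sum_{\pi=(f_0,\dots,f_L=e)}\operatorname{wt}(\pi)\,Z_{f_0}(t_\pi),\qquad t_\pi=\sigma_{f_0}\circ\dots\circ\sigma_{f_{L-1}}(t_e)\in I_{f_0}.\tag{7}$$

There are at most $J$ times $t_\pi$. They are all distinct, because the maps $\sigma_g$ are injective with disjoint images and the $t_e$ are distinct.

For the stream of $z^f$, the background contributes at most $\|T\|^LC\|y^f\|$ to (7), and only walks starting at $f$ see a deviation. For each $e$, select one walk from $f$ to $e$, and choose its deviation to make (7) zero. Set the deviations for the other walks from $f$ to zero. By (6), this is possible once

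$$\delta_J(1+\eta)^r\ge\|T\|^LC/c_0.$$

Fix such an $r$, which does not depend on $n$.

Steps 2–4 have depth $(r+2)L$ and send each idealized stream to zero. The true output on $z^f$ therefore has norm at most $\|T\|^{(r+2)L}\epsilon_n$. By (b), this tends to zero as $n\to\infty$. ∎

### 4. Proof of Theorem 1

A component that is a tree is calibrated by one inward and one outward traversal. In any other component, Lemma 3 and Proposition 6 give a subdivision and a realizable map $R$ with $\rho(R)<1$. We take $R=T$ if $\rho(T)<1$.

Use the following schedule. First pass messages inward along the trees attached to the core, which sets their errors to zero. Then run the schedule of Lemma 4. Finally pass messages outward along the attached trees. This schedule is sound. At $M^*$, all final errors are linear functions of the errors on which $R$ acts, so $\rho(G)=\rho(R)<1$.

From any positive initialization, the precisions converge to $M^*$ by Lemma 1. The potentials at successive iterations satisfy $h_{n+1}=G_nh_n+g_n$, with coefficients continuous in the precisions. Thus $G_n\to G$ and $g_n$ converges. In a norm for which $G$ is a strict contraction, so is $G_n$ for all large $n$, uniformly. It follows that $h_n$ converges to the unique fixed point of the limiting map, which is the calibrated one. By continuity, the messages within an iteration converge as well. The construction used only $T$, which depends only on the $q_{vu}$ and $V_v$.

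For $p$-dimensional BM, precisions of the form $M_e\Sigma^{-1}$ follow the scalar recursion. The matrix updates are monotone in the positive-semidefinite order, since they are partial minimizations of quadratic forms. Any positive-definite initialization lies between two of this form, so the precisions stay positive-definite and converge to $M_e^*\Sigma^{-1}$. The limiting linear part on potentials is $G\otimes I_p$, and the same argument applies. ∎

## Appendix C. Instability below $k^*$

We use the computation tree of [3], [4], and a gap between the spectral radii of a graph and its cover. For the role of covers and of this gap in pairwise Gaussian models, see [7], [8]. Here the gap must hold uniformly over all cluster graphs with $k<k^*$.

### 1. Choosing the grid

Fix $w$, and let $H_m$ be the moral graph of $N_{w,m}$. The latent nodes in any $m'\ge2$ consecutive columns induce a connected subgraph that has $H_{m'}$ as a minor. To see this, contract each hybrid $b_{v,j}$ whose parent $a_{u_j}$ lies outside these columns into $b_{v,j-1}$.

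Thus $k^*$ is nondecreasing in $m$. It is at most $12w$, because each factor involves at most three consecutive columns, each with at most $4w$ latent nodes. So $k^*$ is constant for $m\ge m_0$, for some $m_0\ge w$. Contracting the latent nodes at each site produces a graph containing the $w\times w$ grid, which has treewidth $w$. Hence $k^*>w$.

Take $m=k^*m_0$ and $H=H_m$. Then $H$ contains $k^*$ disjoint connected subgraphs $B_1,\dots,B_{k^*}$, each of treewidth $k^*-1$. We regard $H$ as a multigraph, with one edge for each pair of latent nodes in each factor.

### 2. The model as a perturbed square system

Color the grid by $\chi(v)=\pm1$, with opposite signs at neighboring sites. Set

$$\xi(a_v)=\chi(v)X_{a_v},\qquad\xi(b_{v,j})=-\chi(v)X_{b_{v,j}},\qquad\theta=(1-\gamma)/\gamma.$$

Pair each latent hybrid with its own factor, and pair $a_v$ with the factor of the leaf at $v$. Define a nonnegative matrix $W$ on the latent nodes as follows. Row $b_{v,j}$ has entries $1/2$ at its two parents, and row $a_v$ has the entry $\theta$ at $b_{v,d}$. The quadratic part of minus twice the log-density is then

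$$E_\varepsilon(\xi)=\|(I-W)\xi\|_\Lambda^2+\varepsilon\sum_v\xi(a_v)^2,\qquad\varepsilon=1/\ell.\tag{8}$$

Here $\|x\|_\Lambda^2=x^\top\Lambda x$, with $\Lambda$ positive diagonal and independent of $\ell$. The first term comes from the paired factors, and the second from the root edges.

Let $P$ be the matrix $W$ at $\theta=1$. It is stochastic and irreducible, with a positive stationary distribution $\nu$. For $\theta>1$ we have $P\le W\le\theta P$ and $W\ne P$, so $\rho(W)>1$.

### 3. A spectral gap on the unrolled cluster graph

Let $\mathcal U$ be a cluster graph with $k<k^*$. It is connected because $H$ is. Let $\widetilde{\mathcal U}$ be its universal covering tree, on which the free group $\Pi=\pi_1(\mathcal U)$ acts freely.

The tree of clusters containing a latent node lifts to disjoint copies, and we regard each copy as a separate *lifted variable*. Factors lift with their clusters. This defines a covering graph $\widetilde H$ of $H$, with $\Pi$ acting simply transitively on each fiber. It also defines lifts $\widetilde P$, $\widetilde W$ and $\widetilde E_\varepsilon$.

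**Lemma 7.** *There is $c\in(0,1)$, depending only on $w$ and $m$, such that $\langle f,\widetilde Pf\rangle_\nu\le(1-c)\|f\|_\nu^2$ for every real square-summable $f$ on $\widetilde H$. Here the inner product is weighted by the lift of $\nu$.*

*Proof.* Fix a component of $\widetilde H$, with stabilizer $\Gamma\le\Pi$. We first show that $\Gamma$ is not abelian.

Within this component, choose a component $\widetilde B_j$ of the preimage of each $B_j$. If its stabilizer were trivial, $\widetilde B_j$ would be a copy of $B_j$. The clusters of $\widetilde{\mathcal U}$ would then give a tree decomposition of $B_j$ with bags of size at most $k<k^*$, which is impossible. So each $\widetilde B_j$ has a nontrivial stabilizer, contained in $\Gamma$.

If $\Gamma$ were abelian, it would be cyclic, and these stabilizers would share an element $g\ne1$. This element translates along an axis in $\widetilde{\mathcal U}$, and every nonempty $g$-invariant subtree contains the axis [15, Sec. I.6.4]. The union of the trees of the variables in $\widetilde B_j$ is such a subtree. A sepset on the axis therefore contains a node from each of $B_1,\dots,B_{k^*}$, contradicting $k<k^*$.

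Fix a vertex $o$ in the component. The group $\Gamma$ is generated by the elements obtained by lifting closed walks in $H$ of length at most $2|V(H)|$, starting from $o$. Two of these elements, $\alpha$ and $\beta$, do not commute. They therefore freely generate a free group of rank two.

The adjacency operator of the 4-regular tree has norm $2\sqrt3$ [16]. Applying this on each coset of $\langle\alpha,\beta\rangle$ gives

$$(4-2\sqrt3)\sum_{g\in\Pi}f(go)^2\le\sum_{g\in\Pi}\big[(f(go)-f(g\alpha o))^2+(f(go)-f(g\beta o))^2\big].$$

Each difference telescopes along a translate of a path of length at most $2|V(H)|$. By Cauchy–Schwarz and freeness of the action, the right side is at most a constant times

$$Q(f)=\sum_{uv\in E(\widetilde H)}(f(u)-f(v))^2.$$

Every other fiber is joined to the fiber of $o$ by the lifts of a path in $H$. Hence $\|f\|_\nu^2\le C_1Q(f)$.

Each edge of $\widetilde H$ lies in a lifted paired factor, so its ends are joined by at most two edges in the undirected support of $\widetilde P$. Since the lift of $\nu$ is stationary for $\widetilde P$,

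$$Q(f)\le C_2\sum_{u,v}\nu_u\widetilde P_{uv}(f(u)-f(v))^2=2C_2\langle f,(I-\widetilde P)f\rangle_\nu.$$

The constants $C_1$ and $C_2$ do not depend on $\mathcal U$, which proves the lemma. ∎

Now fix $\gamma$ so that $1<\theta<1/(1-c)$. For complex $f$,

$$|\langle f,\widetilde Wf\rangle_\nu|\le\theta\,\langle|f|,\widetilde P|f|\rangle_\nu\le\theta(1-c)\|f\|_\nu^2.$$

The spectral radius is at most the numerical radius. So, for every cluster graph with $k<k^*$,

$$(I-\widetilde W)^{-1}=\sum_{j\ge0}\widetilde W^j\tag{9}$$

is a bounded operator on $\ell^2$ with nonnegative entries.

### 4. Precisions as the root edges grow

Consider a directed edge of $\widetilde{\mathcal U}$ and $\varepsilon\ge0$. Let $M^\varepsilon(x)$ be the infimum of the terms of $\widetilde E_\varepsilon$ on the sender's side, over finitely supported $\xi$ equal to $x$ on the sepset. The infimum separates over branches, so these quadratic forms are a fixed point of the precision updates.

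For $\varepsilon>0$, they are the only positive-semidefinite fixed point. Indeed, let $M$ be one. Unrolling its equations beyond the support of a trial function $\xi$ gives $M\preceq M^\varepsilon$.

Conversely, choose minimizers in the equations for $M$ cluster by cluster, moving away from the edge. This extends $x$ to a function $\xi$ on the sender's side whose terms sum to at most $M(x)$. Every variable on that side, except those in the sepset, has all its factors there. The root-edge terms make $\xi$ square-summable over founders. The hybrid factors then make it square-summable over hybrids, which lie at most three generations below the founders. Truncating $\xi$ gives $M^\varepsilon(x)\le M(x)$.

Exchanging infima shows that $M^\varepsilon$ decreases to $M^0$ as $\varepsilon\downarrow0$. By (9), $\widetilde E_0$ is bounded below by a positive multiple of the squared $\ell^2$ norm. The cluster beliefs are therefore positive-definite even at $\varepsilon=0$. Consequently, for any fixed schedule, the matrices $G_\varepsilon$ converge to $G_0$.

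### 5. Proof of Theorem 2

Fix $\mathcal U$ with $k<k^*$ and a sound schedule of at most $s$ updates. Then $\mathcal U$ has at most $s/2$ edges.

The matrix $G_0$ does not depend on the linear terms of the factors. To study it, we may use the factors of $\|(I-W)\xi-\mathbf 1\|_\Lambda^2$, where $\mathbf 1$ is the all-ones vector. Start LBP with precisions $M^0$ and zero potentials.

By induction on the updates, minus twice the logarithm of each message is, up to a constant, the infimum of the terms of

$$\|(I-\widetilde W)\xi-\mathbf 1_\Omega\|_\Lambda^2$$

on the sender's side. Here $\mathbf 1_\Omega$ is the indicator of a finite set $\Omega$ of lifted paired factors. Initially $\Omega$ is empty. An update takes the union of the sender's factors and the sets of its other incoming messages.

The mean of a cluster belief is therefore the restriction of $(I-\widetilde W)^{-1}\mathbf 1_\Omega$, where $\Omega$ now includes all branches. Since the schedule is sound, after $n$ iterations $\Omega$ contains every paired factor within distance $n$ of the cluster.

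Let $x_n$ be the mean of a fixed latent node $v$ after $n$ iterations, in the cluster holding its paired factor. The tree of a lifted variable has diameter at most $s$. A walk of $j$ steps of $\widetilde W$ from a lift of $v$ thus ends at a variable whose paired factor is within distance $js$. By (9) and the Perron–Frobenius theorem,

$$x_n\ge\big(W^{\lfloor n/s\rfloor}\mathbf 1\big)_v\ge c'\rho(W)^{\lfloor n/s\rfloor}$$

for some $c'>0$.

The series $\sum_nx_nu^n$ thus has nonnegative coefficients and radius of convergence less than 1. It is rational, and its poles can lie only at 1 and at reciprocals of eigenvalues of $G_0$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. Hence $G_0$ has a real eigenvalue greater than 1.

By continuity, $G_\varepsilon$ has an eigenvalue with real part greater than 1 for all sufficiently small $\varepsilon$. For given $s$, there are only finitely many cluster graphs, factor assignments and sound schedules of at most $s$ updates. A single $\ell_0$ therefore works for all of them. ∎
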